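\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}

\title{Fleet Size for Connected Agents:\\ Tight Approximation Exponents on Graphs and 3D Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fleet of agents leaves a base to visit one location, or all locations, of an area, and must keep a multi-hop link to the base at all times. Moves are reversible, agents may wait, and collisions are ignored. We determine how close a polynomial-time planner can get to the smallest sufficient fleet size $\opt$, up to an arbitrarily small loss in the exponent and assuming $\mathrm{P}\neq\mathrm{NP}$. On 3D grids with obstacles, where agents communicate within a fixed distance $r\ge\sqrt2$, a plan with $O(\opt^2)$ agents can be computed in polynomial time, and achieving $O(\opt^{2-\eps})$ is NP-hard. On such grids of any fixed height at least $\lceil r\rceil+10$, the exponent is $3/2$. On $n$-node graphs in which neighbors can communicate, the ratio $O(\sqrt n)$ is achievable and $n^{1/2-\eps}$ is NP-hard. Without this assumption on neighbors, the ratio $n^{1-\eps}$ is NP-hard.
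\end{abstract}

\section{Introduction}
\label{sec:intro}

When drones inspect a mine or a damaged building, some of them have to act as relays between the others and the operator. Before planning such a mission, one must decide how many drones to bring. The answer depends on more than the length of the relay chains, since each relay has to fly to its post and needs relays of its own on the way.

Charrier, Queffelec, Sankur and Schwarzentruber~\cite{CQSS19,CQSS20} showed that it is PSPACE-complete to decide whether a given number of connected agents can cover an area. They obtained efficient algorithms by restricting the environment to \emph{sight-moveable} graphs, which in effect discards the links that pass through obstacles. We study the other natural remedy, which is to keep all the links and bring more drones. Hardness of the exact problem says little about this remedy, because a few spare agents can defeat a reduction. Our question is how many agents it takes to make planning tractable.

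Our main result answers this question for four classes of environments. Let $\opt$ be the smallest sufficient number of agents, let $n$ be the number of locations, and let $\eps>0$ be any constant.
\begin{itemize}
\item On 3D grids with obstacles and a fixed communication range $r\ge\sqrt2$, we compute in polynomial time a plan with $O(\opt^2)$ agents. Achieving $O(\opt^{2-\eps})$ is NP-hard.
\item If the height of the grid is also fixed, we use $O(\opt^{3/2})$ agents. For heights at least $\lceil r\rceil+10$, achieving $O(\opt^{3/2-\eps})$ is NP-hard.
\item On \emph{neighbor-communicable} graphs, where every move follows a communication link, we use $O(\sqrt{n\cdot\opt})$ agents. This is an $O(\sqrt n)$-approximation, and the ratio $n^{1/2-\eps}$ is NP-hard.
\item On arbitrary undirected graphs, the ratio $n^{1-\eps}$ is NP-hard. The known method of sending one agent to every location~\cite{SR20} is thus essentially the best possible.
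\end{itemize}
The bounds hold both for covering the area and for reaching a single location. The lower bounds apply even to algorithms that only output a sufficient number of agents, so they are not an effect of long plans. Throughout, movement is undirected and agents may wait. As in~\cite{CQSS19}, several agents may share a location.

The algorithms are simple, and most of the work goes into the lower bounds. The difficulty is that agents are reusable. A reduction that forces many positions to be occupied proves nothing if a small fleet can occupy them one after another. We therefore prove a hardness result about \emph{space} (Theorem~\ref{th:gap}): it is NP-hard to tell whether a network of $N$ AND and OR gates can be pebbled with $N^{\delta}$ pebbles or needs $N^{1-\delta}$. This gap is almost as large as the network itself, which is what makes all four exponents tight.

Section~\ref{sec:preli} fixes the model, and Section~\ref{sec:net} proves the result on networks. Sections~\ref{sec:und} to~\ref{sec:grid} treat the classes of graphs in decreasing order of generality. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} lists open problems.

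\section{Preliminaries}
\label{sec:preli}

We use the model of~\cite{CQSS19}, and we write $[M]=\{1,\dots,M\}$.

\subsection{Topological graph}

\begin{definition}[Undirected topological graph]
An undirected topological graph $G=\langle V,\to,\sim\rangle$ consists of a set $V$ of $n$ nodes, one of which is the base $B$, a symmetric and reflexive movement relation $\to$, and a symmetric communication relation $\sim$. It is \emph{neighbor-communicable} if $u\sim v$ whenever $u\to v$ and $u\ne v$.
\end{definition}

All topological graphs below are undirected. The next class is the usual discretization of a volume with obstacles under range-based communication, as in~\cite{CSS23}. Obstacles block movement but not communication.

\begin{definition}[Grid topological graph]
A grid of range $r\ge1$ is a topological graph with $V\subset\mathbb Z^3$ in which $u\to v$ iff $\|u-v\|_2\le1$, and $u\sim v$ iff $\|u-v\|_2\le r$. It has \emph{height $h$} if $V$ is contained in $h$ consecutive horizontal planes of $\mathbb Z^3$.
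\end{definition}

Grids are neighbor-communicable. They are given by the list of their nodes.

\subsection{Execution}

\begin{definition}[Configuration, execution]
A configuration of $k$ agents is a tuple $\langle c_1,\dots,c_k\rangle\in V^k$ such that $\{B,c_1,\dots,c_k\}$ induces a connected subgraph of $(V,\sim)$. An execution is a sequence of configurations in which, at each step, every agent follows a movement edge.
\end{definition}

An execution read backwards is again an execution, and unused agents can wait at $B$. All our plans are built from the following maneuver.

\textbf{Chains.} Suppose that a group of agents is about to move while the others stand still and form a configuration by themselves. Call a node \emph{linked} if it equals, or communicates with, the base or the position of one of these other agents. Let $\pi$ be a path from $u$ to $w$ with at most $\ell$ edges, each of which is both a movement and a communication edge. If $u$ is linked, a group of at least $\ell+1$ agents on $u$ can \emph{stretch} along $\pi$, by walking to $w$ and leaving one agent on each node. It can then \emph{retract} to $u$ by reversing these moves. If $w$ is linked too, it can instead \emph{contract} onto $w$, by vacating the nodes of $\pi$ in order.

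\subsection{Optimization problems}

For $U\subseteq V$, a \emph{plan for $U$} is an execution that starts and ends with all agents on $B$ and visits every node of $U$. Let $\opt(G,U)$ be the least number of agents in such a plan, or $\infty$ if there is none. The return to the base costs no agents, since executions can be reversed.

\begin{definition}[MinCoverage, MinReach]
MinCoverage asks for $\opt(G,V)$. MinReach asks for $\opt(G,\{t\})$, where $t$ is a given node.
\end{definition}

MinCoverage is the optimization version of the Coverage problem of~\cite{CQSS19}, and MinReach appears in~\cite{SR20}. Our algorithms work for every $U$. Our lower bounds concern the following problem.

\begin{definition}[Gap]
An instance of $\mathrm{Gap}(a,b)$ is a graph $G$ with a node $t$. The task is to distinguish the case $\opt(G,V)\le a$ from the case $\opt(G,\{t\})\ge b$.
\end{definition}

Since $\opt(G,\{t\})\le\opt(G,V)$, hardness of $\mathrm{Gap}$ applies to MinCoverage and to MinReach at once.

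\subsection{Known results}

On sight-moveable graphs, $\opt(G,V)$ is the largest communication distance from $B$ to a node~\cite{CQSS19}. This class contains the grids of range $r<\sqrt2$. For general graphs, the only guarantee we know of is the following.

\begin{theorem}[{\cite[Proposition 8]{SR20}}]
\label{th:sr}
One can decide in polynomial time whether $\opt(G,U)$ is finite and, if it is, compute a plan with $n-1$ agents.
\end{theorem}

We use two tools from outside planning. The first is a weakened form of the explicit unbalanced expanders of Guruswami, Umans and Vadhan. The second is the Loomis--Whitney inequality.

\begin{theorem}[\cite{GUV09}]
\label{th:guv}
Fix $\alpha>0$. For all integers $\ell$ and $2\le K\le2^\ell$, there are $D=O(\ell^{2+2/\alpha})$, $M\le D^2K^{1+\alpha}$, and a map $\Gamma$ computable in time polynomial in $\ell$, with the following properties. For each $x\in\{0,1\}^\ell$, $\Gamma(x)$ is a nonempty subset of $[M]$ of size at most $D$. For any $K$ distinct strings, the union of their sets has at least $K/2$ elements.
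\end{theorem}

\begin{theorem}[\cite{LW49}]
\label{th:lw}
Let $j\ge2$. Every finite $Y\subseteq\mathbb Z^j$ meets at least $|Y|^{1-1/j}$ lines that are all parallel to the same coordinate axis.
\end{theorem}

\section{AND/OR Networks}
\label{sec:net}

A \emph{network} is a circuit of $N$ binary AND and OR gates, with an output gate $o$, whose only input is the constant $\top$. We measure its space in two ways. The first is restrictive, and agents can simulate it. The second is permissive, and it will capture everything that agents can do.

\begin{definition}[Reversible pebbling]
The input $\top$ is always pebbled, at no cost. A pebble may be put on or taken off an AND gate when both its predecessors are pebbled, and an OR gate when at least one is. A reversible pebbling is a sequence of such moves that starts with no pebbled gate and ends with a pebble on $o$. Its cost is the largest number of gates pebbled at one time.
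\end{definition}

Times are integers, and $(\sigma,\sigma']$ denotes the interval $\{\sigma+1,\dots,\sigma'\}$.

\begin{definition}[Trace]
A trace declares, at each time $0,\dots,\tau^*$, some gates to be \emph{held} and some of the held gates to be \emph{active}. The input $\top$ is always active. A gate is active \emph{in} an interval if it is active at some time of that interval. We require that no gate is held at time $0$, that $o$ is active at time $\tau^*$, and that for every interval $I=(\sigma,\sigma']$:
\begin{itemize}
\item[$(*)$] if an AND gate (resp.\ OR gate) is active in $I$ and is not held at time $\sigma$, then both (resp.\ at least one) of its predecessors are active in $I$.
\end{itemize}
The cost of a trace is the largest number of gates held at one time.
\end{definition}

\begin{theorem}
\label{th:gap}
For every $\delta\in(0,1)$, a 3-CNF formula $\varphi$ can be mapped in polynomial time to a network with $N\ge|\varphi|$ gates such that:
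\begin{itemize}
\item if $\varphi$ is satisfiable, the network has a reversible pebbling of cost at most $N^\delta$;
\item otherwise, every trace has cost at least $N^{1-\delta}$.
\end{itemize}
\end{theorem}

The proof has three steps. We first build a small circuit that has a sparse satisfying input if $\varphi$ is satisfiable, and needs many true inputs otherwise. We then assemble copies of it into a large \emph{filter}, which needs many inputs even when some of its gates are held. Finally, we nest filters in the manner of Paul, Tarjan and Celoni~\cite{PTC77}. This turns the need to read many inputs into the need to hold many gates simultaneously.

Let $m$ be the number of variables of $\varphi$. By adding unused variables, we assume that $m$ is at least $|\varphi|$ and exceeds any constant we need.

\subsection{The test circuit}

A monotone circuit with inputs $z_1,\dots,z_M$ \emph{accepts} $S\subseteq[M]$ if it outputs $1$ on the indicator vector of $S$. The next lemma combines Umans' encoding of witnesses by neighborhoods in an expanding graph~\cite{Umans99} with Marx's conjunction over hash functions~\cite{Marx13}. We encode all the prefixes of the witness, so that a monotone circuit can decode it bit by bit.

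\begin{lemma}
\label{lem:test}
For every $\eta\in(0,1)$ there is a constant $\kappa$ with the following property. From $\varphi$ one can compute in polynomial time an integer $q\ge m$ and a circuit $C$ of binary AND and OR gates, with $M$ inputs, where $q\le M\le q^{1+\eta}$, and with at most $q^\kappa$ gates and inputs in total, such that:
\begin{itemize}
\item if $\varphi$ is satisfiable, $C$ accepts a set $A$ with $1\le|A|\le q^\eta$;
\item otherwise, every set accepted by $C$ has at least $6q$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
Encode the strings of length at most $m$ injectively on $m+1$ bits. Apply Theorem~\ref{th:guv} with $\alpha=\eta/2$ and $K=12q$, where $q$ is a constant power of $m$. Since $D=O(m^{2+4/\eta})$, a large enough power gives $M\le q^{1+\eta}$ and $mD\le q^\eta$. The expansion property gives $M\ge6q$.

A string is \emph{supported} by $S\subseteq[M]$ if $\Gamma(y)\subseteq S$ for each of its nonempty prefixes $y$. If $|S|<6q$, then fewer than $12q$ nonempty strings are supported.

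The \emph{code} of $x\in\{0,1\}^j$ is the vector $(1,x_1,1-x_1,\dots,x_j,1-x_j)$, whose first entry is called the flag. For a polynomial-time predicate $f$ on $j$-bit strings, De Morgan's laws give a monotone circuit $\hat f$ of polynomial size, possibly with constants, that outputs $f(x)$ on the code of $x$. For $b\in\{0,1\}$ and $u\in[M]$, let $f_{b,u}(x)$ be the predicate $u\notin\Gamma(xb)$.

For a prime $p$, we build a circuit $C_p$ that stores the supported strings in a hash table. It has a register $X_{j,a}$ of $2j+1$ wires for each $0\le j\le m$ and $a\in\mathbb Z_p$. We set $X_{0,0}=(1)$ and $X_{0,a}=(0)$ for $a\ne0$, and then
\begin{align*}
e_{j,a,b}&=\mathrm{flag}(X_{j,a})\wedge\bigwedge_{u\in[M]}\bigl(z_u\vee\hat f_{b,u}(X_{j,a})\bigr),\\
X_{j+1,a'}&=\bigvee_{(a,b):\ 2a+b\equiv a'\ (\mathrm{mod}\ p)} e_{j,a,b}\wedge(X_{j,a},\,b,\,1-b),\\
C_p&=\bigvee_{a\in\mathbb Z_p}\mathrm{flag}(X_{m,a})\wedge\hat\varphi(X_{m,a}),
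\end{align*}
where the second line is read componentwise. Let $C=(\bigwedge_pC_p)\vee\bigwedge_u z_u$, with $p$ ranging over the first $72mq^2$ primes. This circuit has size polynomial in $q$. It accepts $[M]$, and it rejects $\emptyset$ because then every $e_{0,a,b}$ is $0$. So its constants can be eliminated. Below we read strings as binary integers.

Suppose that $x$ satisfies $\varphi$. Let $A$ be the union of the sets $\Gamma(y)$ over the nonempty prefixes $y$ of $x$, so that $|A|\le mD$. Consider the input $A$ and any $p$. We claim that, for the prefix $y$ of length $j$, the register $X_{j,\,y\bmod p}$ dominates the code of $y$ componentwise. Indeed, assume this for $y$ and let $b$ be the next bit. Each $u$ either lies in $\Gamma(yb)\subseteq A$ or satisfies $f_{b,u}(y)$. By monotonicity $e_{j,\,y\bmod p,\,b}=1$, and the claim follows for $yb$. Hence every $C_p$ accepts $A$.

Suppose now that $\varphi$ is unsatisfiable and $|S|<6q$. There are fewer than $72q^2$ pairs of distinct supported strings of equal length, and the difference of such a pair has at most $m$ prime divisors. So one of our primes $p$ divides none of these differences. For this $p$, induction on $j$ shows that $X_{j,a}$ is exactly the code of the unique supported string of length $j$ congruent to $a$, and is zero if there is no such string. Thus $C_p$ rejects $S$. Since $S\neq[M]$, so does $C$.
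\end{proof}

\subsection{Construction}

A \emph{bundle of order $j$} is a family $x=(x_v)_{v\in[M]^j}$ of gates or copies of $\top$. A \emph{line} is a set of $M$ points of $[M]^j$ that agree in all coordinates but one. Each of the following devices maps an input bundle $x$ to an output bundle $y$ of the same order, using fresh gates. The input bundle is not counted among the gates of the device.

\begin{itemize}
\item A \emph{layer} has, for each line $\ell$, a copy $C_\ell$ of $C$ whose inputs are $(x_v)_{v\in\ell}$, indexed by the varying coordinate. For each $v$ it computes, with $j$ further gates,
\[y_v=x_v\wedge\bigwedge_{\ell\ni v}C_\ell.\]
\item A \emph{filter} is a series of $\lceil j\log_2q\rceil$ layers.
\item $P_3$ is a filter of order $3$. For $j>3$, $P_j$ is a series $F_0,T_1,F_1,\dots,T_q,F_q$, where the $F_i$ are filters of order $j$. The \emph{stage} $T_i$ contains its own copy $Q_i$ of $P_{j-1}$. For $u\in[M]^{j-1}$ and $a\in[M]$, it computes
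\[x'_u=\bigvee_{a\in[M]}x_{(u,a)},\qquad y'=Q_i(x'),\qquad y_{(u,a)}=x_{(u,a)}\wedge y'_u.\]
\end{itemize}

Let $d>3$ be a constant. The network consists of $P_d$, with all its inputs equal to $\top$, followed by one more filter of order $d$. The gate $o$ is the OR of the outputs of this filter.

A filter of order $j$ has $O(M^jq^\kappa\log q)$ gates, so $|P_j|\le q|P_{j-1}|+O(M^jq^{\kappa+1}\log q)$. As $q\le M$, we obtain
\begin{equation}
\label{eq:size}
q^d\le N\le q^{(1+\eta)d+\kappa+2}.
\end{equation}

\subsection{Upper bound on space}

\begin{lemma}
\label{lem:yes}
If $\varphi$ is satisfiable, the network has a reversible pebbling of cost at most $q^{\eta d+\kappa+2}$.
\end{lemma}

\begin{proof}
Let $A$ be as in Lemma~\ref{lem:test}. For each device of order $j$, we pebble the outputs indexed by $A^j$, given pebbles on the inputs indexed by $A^j$.

In a layer, $j|A|^{j-1}$ lines meet $A^j$, each in a copy of $A$. For each such line $\ell$ we pebble, in topological order, the gates of $C_\ell$ that evaluate to $1$ on $A$. We then pebble the gates computing $y_v$ for $v\in A^j$. A filter thus takes $O(|A|^jq^\kappa\log q)$ pebbles, which we leave in place.

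In a stage, we pebble $x'_u$ for $u\in A^{j-1}$, using at most $M$ pebbles for each. We run the strategy for $Q_i$, pebble $y_v$ for $v\in A^j$, and undo the moves made in $Q_i$ in reverse order. At most one of the $Q_i$ carries pebbles at any time. Hence the cost for $P_j$ exceeds the cost for $P_{j-1}$ by $O(|A|^jq^{\kappa+1}\log q)$. The last filter and the final OR are pebbled in the same way, taking the latter to be a balanced tree. Summing over $j$ gives the bound.
\end{proof}

\subsection{Lower bound on space}

In this subsection $\varphi$ is unsatisfiable and a trace is fixed. For a bundle $x$ and an interval $I$, let $x(I)$ be the set of indices $v$ such that $x_v$ is active in $I$.

\begin{lemma}
\label{lem:filter}
Consider a filter of order $j$ with input $x$ and output $y$. Let $I=(\sigma,\sigma']$ and $1\le b\le q^j$. If at most $b/(6q)$ gates of the filter are held at time $\sigma$ and $|y(I)|\ge b$, then $|x(I)|\ge q^j$.
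\end{lemma}

\begin{proof}
We show that for a single layer these hypotheses give $|x(I)|\ge2b$. The lemma follows by going backwards through the layers, replacing $b$ with $\min(2b,q^j)$ each time.

Remove from $y(I)$ each index $v$ such that one of the $j$ gates computing $y_v$ is held at time $\sigma$. The remaining set $Y$ has at least $b/2$ points. By $(*)$, the output of $C_\ell$ is active in $I$ for every line $\ell$ meeting $Y$. By Theorem~\ref{th:lw}, $Y$ meets at least $(b/2)^{1-1/j}\ge b/(2q)$ parallel lines. For at least $b/(3q)$ of them, no gate of $C_\ell$ is held at time $\sigma$. On such a line, $(*)$ and induction show that each gate of $C_\ell$ active in $I$ evaluates to $1$ on the input $x(I)\cap\ell$. So $C$ accepts this set, which therefore has at least $6q$ points. Parallel lines are disjoint, and thus $|x(I)|\ge2b$.
\end{proof}

Put $\lambda_j=q^{j-3}$ and $\theta_j=6q\lambda_j$. A copy of $P_j$ is \emph{light} at a given time if fewer than $\lambda_j$ of its gates are held, counting those of its nested copies. It is \emph{heavy} otherwise.

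\begin{lemma}
\label{lem:no}
Let $P$ be a copy of $P_j$ with input $x^{\mathrm{in}}$ and output $y^{\mathrm{out}}$, and let $I=(\sigma,\sigma']$. Suppose that $P$ is light at time $\sigma$ and $|y^{\mathrm{out}}(I)|\ge\theta_j$. Then there is an interval $J\subseteq I$ such that $P$ is heavy throughout $J$ and $|x^{\mathrm{in}}(J)|\ge q^j$.
\end{lemma}

\begin{proof}
The proof is by induction on $j$. For $j=3$, being light means having no held gate. Take a time $\tau'\in I$ at which an output is active, hence held, and let $\tau$ be the last earlier time at which $P$ is light. Lemma~\ref{lem:filter} with $b=1$ shows that $J=(\tau,\tau']$ is suitable.

Let $j>3$, write $\lambda=\lambda_j$ and $\theta=\theta_j$, and suppose that no suitable $J$ exists. We use $q\ge24$ and $M\le q^2$. The \emph{inner bundles} of $P$ are the outputs of $F_0,T_1,F_1,\dots,T_q,F_q$ and the inputs of $Q_1,\dots,Q_q$.

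\begin{fact}
\label{f:back}
Let $w$ be the output of some $F_i$, and let $z$ be $w$ or a later inner bundle. If $J=(\tau,\tau']$ and $P$ is light at time $\tau$, then $|w(J)|\ge|z(J)|-\lambda$.
\end{fact}

\begin{proof}
From each gate of $z$ that is active in $J$, walk backwards through gates active in $J$. From an output $y_v$ of a layer or stage, walk to its input $x_v$. From $x'_u$, walk to some $x_{(u,a)}$. By $(*)$, the walk reaches $w$ unless it meets a gate held at time $\tau$. The walks are pairwise disjoint, so fewer than $\lambda$ of them are stopped.
\end{proof}

\begin{fact}
\label{f:heavy}
If $P$ is heavy throughout an interval $J\subseteq I$, then $|z(J)|<2\theta$ for every inner bundle $z$.
\end{fact}

\begin{proof}
Suppose that $|z(J)|\ge2\theta$. By extending $J$ to the left, we may assume that $J=(\tau,\tau']$, where $\tau\ge\sigma$ and $P$ is light at time $\tau$. By Fact~\ref{f:back}, at least $\theta$ outputs of $F_0$ are active in $J$. Lemma~\ref{lem:filter} with $b=\theta$ gives $|x^{\mathrm{in}}(J)|\ge q^j$. So $J$ is suitable, a contradiction.
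\end{proof}

\begin{fact}
\label{f:suffix}
Let $z$ be an inner bundle, and let $J\subseteq I$ be an interval with last time $\tau'$ and $|z(J)|\ge4\theta$. Then $P$ is light at some time $\tau\in J$ such that $|z((\tau,\tau'])|\ge|z(J)|-2\theta-\lambda$.
\end{fact}

\begin{proof}
By Fact~\ref{f:heavy}, $P$ is light at some time of $J$. Let $\tau$ be the first one. By the same fact, fewer than $2\theta$ gates of $z$ are active in the part of $J$ before $\tau$. Fewer than $\lambda$ are active at time $\tau$, since active gates are held.
\end{proof}

We now construct intervals $I=J_{q+1}\supseteq J_q\supseteq\dots\supseteq J_1$ such that, for each $i\le q$:
\begin{enumerate}
\item[(a)] $Q_i$ is heavy throughout $J_i$;
\item[(b)] $|z(J_i)|\ge4\theta$, where $z$ is either the output of $T_i$ or the input of $Q_i$.
\end{enumerate}

Assume that $J_{i+1}$ is given, and let $y$ be the output of $T_i$, which is also the input of $F_i$. We first check that $|y(J_{i+1})|\ge q^j$. For $i=q$, this is Lemma~\ref{lem:filter} with $b=\theta$. For $i<q$, we apply Facts~\ref{f:suffix} and~\ref{f:back} to the bundle given by (b) for $J_{i+1}$. They yield an interval $(\tau,\tau']\subseteq J_{i+1}$, with $P$ light at time $\tau$, in which at least $2\theta-2\lambda\ge\theta$ outputs of $F_i$ are active. Lemma~\ref{lem:filter} applies again.

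Let $J'$ be the longest prefix of $J_{i+1}$ throughout which $Q_i$ is heavy, and let $J''$ be the rest. If $|y(J')|\ge4\theta$, we take $J_i=J'$.

Otherwise $|y(J'')|\ge q^j-4\theta\ge4\theta$, and $Q_i$ is light at the first time $\sigma_1$ of $J''$. By Fact~\ref{f:suffix}, $J''$ has a suffix $(\tau,\tau']$, with $\tau\ge\sigma_1$ and $P$ light at time $\tau$, in which at least $q^j-6\theta-\lambda$ gates of $y$ are active. At least $q^j-6\theta-2\lambda\ge q^j/2$ of these gates are not held at time $\tau$. Each output of $Q_i$ feeds $M$ gates of $y$. By $(*)$, at least $q^j/(2M)\ge\theta_{j-1}$ outputs of $Q_i$ are therefore active in $(\tau,\tau']$, and hence in $(\sigma_1,\tau']$. The induction hypothesis gives an interval $J_i\subseteq J''$ throughout which $Q_i$ is heavy, and in which at least $q^{j-1}\ge4\theta$ inputs of $Q_i$ are active. This completes the construction.

All of $Q_1,\dots,Q_q$ are heavy throughout $J_1$. As $q\lambda_{j-1}=\lambda$, so is $P$. Then (b) for $J_1$ contradicts Fact~\ref{f:heavy}.
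\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Let $\varphi$ be unsatisfiable. Nothing is held at time $0$, so by $(*)$ some output of the last filter is active in $(0,\tau^*]$. By Lemma~\ref{lem:filter} with $b=1$, at least $q^d\ge\theta_d$ outputs of $P_d$ are active in this interval. By Lemma~\ref{lem:no}, $P_d$ is heavy at some time. Thus the trace has cost at least $q^{d-3}$.

Take $\eta=\delta/2$, which fixes $\kappa$. Then take $d$ large enough that
\[\eta d+\kappa+2\le\delta d\qquad\text{and}\qquad d-3\ge(1-\delta)\bigl((1+\eta)d+\kappa+2\bigr).\]
Both claims now follow from~\eqref{eq:size} and Lemma~\ref{lem:yes}.
\end{proof}

\section{Undirected Topological Graphs}
\label{sec:und}

We show that Theorem~\ref{th:sr} cannot be substantially improved.

\begin{theorem}
\label{th:und}
For every $\eps\in(0,1/2)$, $\mathrm{Gap}(n^\eps,n^{1-\eps})$ is NP-hard on undirected topological graphs.
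\end{theorem}

We state the reduction in a form that also serves for the next two sections. Each gate becomes a \emph{room}. Rooms are entered through \emph{corridors}, which can only be crossed with the help of agents in other rooms. We write $(\gamma;\alpha,\beta)$ for a corridor that leads to the gate $\gamma$ and has the \emph{keys} $\alpha$ and $\beta$, each of which is a gate or $\top$. A network has the following corridors, at most $3N$ in total:
\begin{itemize}
\item $(\gamma;\alpha,\beta)$ for each gate $\gamma=\alpha\wedge\beta$;
\item $(\gamma;\alpha,\alpha)$ and $(\gamma;\beta,\beta)$ for each gate $\gamma=\alpha\vee\beta$;
\item a \emph{master} corridor $(\gamma;o,o)$ for each gate $\gamma$.
\end{itemize}
Master corridors make the rest of the coverage easy once $o$ is reached. They play the role of the node that communicates with all others in the reductions of~\cite{CQSS19}.

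\begin{definition}[Realization]
A topological graph \emph{realizes} a network with positive parameters $(\Delta,\mu,K)$, where $\Delta$ is an integer, if its nodes are partitioned into a room $R_\top\ni B$, a room $R_\gamma$ for each gate, and a set for each corridor, so that the following conditions hold.
\begin{enumerate}
\item[(R1)] A corridor leading to $\gamma$ is an induced movement path. Its first node is adjacent to $R_\top$ and its last node to $R_\gamma$. No other movement edges join different parts.
\item[(R2)] Any two nodes of a room are joined, inside the room, by a path of at most $\Delta$ edges that are both movement and communication edges. The room of each gate has a node, its \emph{anchor}, that communicates with a node of $R_\top$.
\item[(R3)] Call a node of a corridor \emph{served} if it communicates with a node in the room of one of its keys. Each corridor leading to $\gamma$ lies on a movement path from $B$ to the anchor of $R_\gamma$ with the following property. When the path is cut at the served nodes of the corridor, each piece is a single edge or consists of at most $\Delta$ edges that are also communication edges.
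\item[(R4)] For each of its keys $\alpha\ne\top$, a corridor has a \emph{checkpoint} node. Every configuration of fewer than $K$ agents that occupies this node has at least $\mu$ agents in $R_\alpha$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:real}
Let $G$ realize a network with parameters $(\Delta,\mu,K)$, and let $t$ be a checkpoint of a master corridor.
\begin{enumerate}
\item If the network has a reversible pebbling of cost $p$, then $\opt(G,V)=O(\Delta p)$.
\item If every trace has cost at least $p'$, then $\opt(G,\{t\})\ge\min(K,\mu p')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For each gate $\gamma$, fix a path $\pi_\gamma$ in $R_\top$, as in (R2), from $B$ to a node that communicates with the anchor of $R_\gamma$. Say that $\gamma$ is \emph{staffed} if $2\Delta+3$ agents stand on its anchor and a separate group of $\Delta+1$ agents is stretched along $\pi_\gamma$. We keep $\top$ staffed at all times, by reserving $2\Delta+3$ agents on $B$. A staff can stretch two chains to any two nodes of its room while one of its agents stays in place.

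Suppose that the keys of a corridor leading to $\gamma$ are staffed. We stretch a new group along $\pi_\gamma$, which makes the anchor of $R_\gamma$ linked. We then move a convoy of $2\Delta+3$ agents along the path of (R3), one piece at a time. Before each piece, the staffs of the keys stretch chains so that both ends of the piece are linked. If the piece is a single edge, the convoy crosses it in one step. Otherwise, the convoy stretches along the piece and contracts onto its far end. The chain serving the near end is then retracted. At the end $\gamma$ is staffed, and all other staffs are as before.

The result does not depend on the corridor used, and the reverse execution removes the staff of $\gamma$. We can thus simulate each pebbling move, until $o$ is staffed. From then on, any other gate can be staffed and unstaffed through its master corridor. To visit a room, we staff it and stretch chains to its nodes. To visit a corridor, we staff its keys and perform the above maneuver. We undo each visit before starting the next one, and we finally reverse the whole execution. At most $p+4$ staffs are in use at any time, each with $O(\Delta)$ agents.

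(2) Consider a plan for $\{t\}$ with $k<K$ agents, starting at time $0$. The \emph{region} of a gate $\gamma$ consists of $R_\gamma$ and the corridors leading to $\gamma$. Declare $\gamma$ held when its region contains at least $\mu$ agents, and active when its room does. By (R4), $o$ is active at some time. Let $\tau^*$ be the first such time. No checkpoint of a master corridor is occupied before $\tau^*$.

We verify $(*)$ up to time $\tau^*$. Suppose that $\gamma$ is not held at time $\sigma$ and is active at a time $\tau\in(\sigma,\tau^*]$. Some agent is in $R_\gamma$ at time $\tau$ and was outside the region at time $\sigma$. By (R1), strictly between these times it has visited every node of some corridor leading to $\gamma$. This corridor is not a master corridor. By (R4), each of its keys was active at some time between $\sigma$ and $\tau$, which proves $(*)$.

We have obtained a trace, so at some time at least $p'$ gates are held. Their regions are disjoint, and thus $k\ge\mu p'$.
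\end{proof}

Every network can be pebbled in topological order, so $\opt(G,V)$ is finite in all our instances.

\begin{proof}[Proof of Theorem~\ref{th:und}]
Take the network of Theorem~\ref{th:gap} with $\delta=\eps/2$. Each room is a single node, with $R_\top=\{B\}$, and the rooms of the gates communicate with $B$. A corridor $(\gamma;\alpha,\beta)$ is a path of two nodes, attached as in (R1). Its first node communicates only with $R_\alpha$, and its second only with $R_\beta$. These nodes are served and are the checkpoints. This graph realizes the network with parameters $(1,1,\infty)$, and $N\le n\le8N$. By Lemma~\ref{lem:real}, $\opt(G,V)=O(N^\delta)$ if $\varphi$ is satisfiable, and $\opt(G,\{t\})\ge N^{1-\delta}$ otherwise.
\end{proof}

\section{Neighbor-Communicable Topological Graphs}
\label{sec:nc}

In this class, a chain of agents can cross any short corridor without help. We show that this lowers the approximation threshold to $\sqrt n$.

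\subsection{Upper bounds}

The algorithm places permanent relays on a sparse backbone and lets one squad explore around it. The backbone cannot be an arbitrary connected set, since its nodes must be reachable with the relays already in place. We therefore grow it greedily.

\begin{proposition}
\label{prop:algo}
Given a neighbor-communicable graph $G$, a set $U$ and an integer $k\ge1$ written in unary, one can in polynomial time either compute a plan for $U$ with at most $3\sqrt{kn}+3$ agents or correctly report that $\opt(G,U)>k$.
\end{proposition}

\begin{proof}
Distances in this proof are movement distances. Let $L=\lceil\sqrt{kn}\rceil$. We maintain a set $Z$, initially $\{B\}$, and we write $X$ for the set of nodes at distance at most $2L$ from the current $Z$. We repeat the following round as long as possible.
\begin{quote}
Find a node $v$ at distance exactly $2L$ from $Z$, and a communication path from $B$ to $v$ that has at most $k$ edges and lies in $X$. Add the nodes of this path to $Z$.
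\end{quote}
A round takes two breadth-first searches. When no round is possible, we report $\opt(G,U)>k$ if $U\not\subseteq X$.

\begin{fact}
If $\opt(G,U)\le k$, then $U\subseteq X$ at the end.
\end{fact}

\begin{proof}
Otherwise, take a plan with $k$ agents, and consider the first time at which an agent is at distance at least $2L$ from the final $Z$. This agent is at distance exactly $2L$, and all agents are in $X$. The configuration contains a communication path from $B$ to this agent with at most $k$ edges. So one more round is possible.
\end{proof}

\begin{fact}
At the end, $|Z\setminus\{B\}|\le\sqrt{kn}$.
\end{fact}

\begin{proof}
The nodes $v$ chosen in the rounds are at distance at least $2L$ from $B$ and from one another. The sets of nodes at distance less than $L$ from each of them are therefore disjoint. Each of these sets contains $L$ nodes of a shortest path to $B$. So there are at most $n/L$ rounds, and each adds at most $k$ nodes.
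\end{proof}

Suppose that $U\subseteq X$. We use one relay for each node of $Z\setminus\{B\}$, and a squad of $2L+1$ agents. Relays that are not yet placed travel with the head of the squad. We place the relays round by round, and within a round in the order of the path from $B$. The placed relays thus always form a configuration.

Call $B$ and the nodes holding a placed relay \emph{posts}. The squad can move between two posts at distance at most $2L$, by stretching and contracting. Each node added to $Z$ is within distance $2L$ of $B$ or of a node from an earlier round. Hence the squad can reach every post. To place a relay on the next node $w$, it goes to a post within distance $2L$ of $w$, stretches to $w$, leaves the relay there, and retracts. When all relays are placed, it visits each node of $U$ in the same way. We then reverse the execution. The resulting plan has polynomial length.
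\end{proof}

If $U$ lies in the movement component of $B$, then $\opt(G,U)\le n$, and otherwise there is no plan. We leave aside the trivial case $U\subseteq\{B\}$. Trying $k=1,2,\dots,n$ until the first success gives the following.

\begin{theorem}
\label{th:nc-up}
On neighbor-communicable graphs, whenever a plan for $U$ exists, one with at most $3\sqrt{n\cdot\opt(G,U)}+3$ agents can be computed in polynomial time. In particular, MinCoverage and MinReach have $O(\sqrt n)$-approximation algorithms.
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}
\label{th:nc-low}
For every $\eps\in(0,1/4)$, $\mathrm{Gap}(n^\eps,n^{1/2-\eps})$ is NP-hard on neighbor-communicable graphs.
\end{theorem}

\begin{proof}
We modify the graph of Theorem~\ref{th:und}. Each of the two nodes of a corridor is replaced by a path of $2N+1$ nodes, all of which communicate with the room of the corresponding key. Every movement edge is also made a communication edge. Now $n=\Theta(N^2)$.

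The checkpoints are the midpoints of the new paths. A communication path from a checkpoint to $B$ either uses the room of the key or runs through at least $N+1$ nodes of the corridor. So the graph realizes the network with parameters $(1,1,N)$. Lemma~\ref{lem:real} again gives $O(N^\delta)$ agents in one case and at least $N^{1-\delta}$ in the other, with $\delta=\eps/2$.
\end{proof}

\section{Grid Topological Graphs}
\label{sec:grid}

In this section the range $r$ is fixed, and hidden constants may depend on it. Since $k$ agents can only reach a bounded volume, the guarantees no longer depend on the size of the map.

\subsection{Upper bounds}

\begin{theorem}
\label{th:grid-up}
Fix $r\ge1$. On grids of range $r$, whenever a plan for $U$ exists, one with $O(\opt(G,U)^2)$ agents can be computed in polynomial time. If the grid has height $h$, the plan uses $O(\sqrt h\cdot\opt(G,U)^{3/2})$ agents.
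\end{theorem}

\begin{proof}
An execution with $k$ agents stays in the subgrid $G_k$ of nodes at Euclidean distance at most $rk$ from $B$. This subgrid has $O(k^3)$ nodes, and $O(hk^2)$ nodes if the height is $h$. For $k=1,2,\dots$, if $G_k$ contains $U$, we apply Proposition~\ref{prop:algo} to $G_k$ and $k$. The first success occurs for some $k\le\opt(G,U)$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}
\label{th:grid-low}
Fix $r\ge\sqrt2$ and $\eps\in(0,1/2)$. With $k$ given as part of the input:
\begin{enumerate}
\item $\mathrm{Gap}(k,k^{2-\eps})$ is NP-hard on grids of range $r$;
\item $\mathrm{Gap}(k,k^{3/2-\eps})$ is NP-hard on grids of range $r$ and height $\lceil r\rceil+10$.
\end{enumerate}
Both claims remain true if $k$ is required to exceed any given constant.
\end{theorem}

\begin{proof}
We realize the network of Theorem~\ref{th:gap}, for a small $\delta$ chosen at the end. Corridors are folded so that a small fleet can cross them only by using many agents in the room of the key. Let $s=\lceil r\rceil+4$, and assume that $N\ge\max(s,25)$. Let $\Lambda$ be the least odd integer that is at least $N$ for claim~1, and at least $N^2$ for claim~2. Put $W=s\Lambda$. Segments and rectangles below stand for their integer points.

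\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.75]
\fill[gray!20] (3,-0.3) rectangle (5,2.8);
\draw[thick] (-1,0)--(0,0)--(0,2)--(1,2)--(1,0)--(2,0)--(2,2)--(3,2)--(3,0)--(4,0)--(4,2)--(5,2)--(5,0)--(6,0)--(6,2)--(7,2)--(7,0)--(8,0)--(8,2)--(9,2)--(9,0);
\draw[thick,red] (-1,2.45)--(9,2.45);
\foreach \i in {0,...,9} {\draw[blue,dotted,thick] (\i,2)--(\i,2.45);}
\node[left] at (-1,2.45) {\small rail};
\node[left] at (-1,0) {\small serpentine};
\draw[<->] (9.5,0)--(9.5,2) node[midway,right] {\small $N$};
\draw[<->] (0,-0.6)--(9,-0.6) node[midway,below] {\small $W=s\Lambda$};
\end{tikzpicture}
\caption{A lane seen from above. Dotted lines are some of the communication edges. A communication path across the shaded strip uses the rail or runs the length of a row.}
\label{fig:lane}
\end{figure}

\textbf{Lanes.} The \emph{lane} with offset $(y_0,z_0)$ has two parts (Figure~\ref{fig:lane}). Its \emph{serpentine} lies in the plane $z=z_0$ and has the rows $\{is\}\times[y_0,y_0+N]$ for $0\le i\le\Lambda$. Row $i$ is joined to row $i+1$ by a straight segment, at $y=y_0+N$ if $i$ is even and at $y=y_0$ if $i$ is odd. The serpentine is thus a path from $(0,y_0,z_0)$ to $(W,y_0,z_0)$. Its \emph{rail} is the segment $[0,W]\times\{y_0+N+1\}\times\{z_0+1\}$. No agent can step between the two parts, but one end of each row is at distance $\sqrt2$ from the rail.

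Number the corridors $e=0,1,\dots$. Let $(y_e,z_e)=(0,2se)$ for claim~1, and $(y_e,z_e)=(e(N+s+1),0)$ for claim~2. Corridor $e$ receives a lower lane with offset $(y_e,z_e)$ and an upper lane with offset $(y_e,z_e+s)$. A vertical segment joins the ends $(W,y_e,z_e)$ and $(W,y_e,z_e+s)$ of the two serpentines.

\textbf{Walls.} A \emph{port} is the pair $(y,z)$ at which a serpentine or a rail starts in the plane $x=0$. We add one extra port $(-s,0)$. Any two ports differ by at least $s$ in some coordinate. Let $\Pi$ be the smallest rectangle that contains the $5\times5$ square centered at each port. In both layouts, its sides have length $O(\Lambda)$.

Number the gates from $1$ to $N$, and give $\top$ the number $N+1$. The \emph{wall} of number $g$ is $\{-2g\}\times\Pi$. A \emph{lead} from the port $(y,z)$ to this wall is the segment $[-2g+1,-1]\times\{y\}\times\{z\}$. It crosses all walls of smaller number. At each crossing we cut a hole, by removing from the wall the crossing point and its four neighbors in that wall. The crossing point remains a node of the lead.

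For a corridor $(\gamma;\alpha,\beta)$, the lower serpentine gets a lead to the wall of $\top$, and the upper serpentine gets a lead to the wall of $\gamma$. These two leads, the two serpentines and the vertical segment form the corridor. The lower and upper rails get leads to the walls of $\alpha$ and $\beta$, respectively. A room consists of a wall, the rails attached to it, and their leads. The extra port gets a lead to the wall of $\top$, and this lead belongs to $R_\top$. The base is any node of the wall of $\top$. There are no other nodes.

The grid has polynomial size. For claim~2 it lies between $z=-2$ and $z=s+3$, so it has height $\lceil r\rceil+10$.

\begin{fact}
Conditions (R1) to (R3) hold with $\Delta=O(\Lambda)$.
\end{fact}

\begin{proof}
Walls are at distance at least $2$ from one another and from the lanes. Because of the holes, a lead is adjacent only to the wall at which it ends and to its own serpentine or rail. This gives (R1).

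Each hole lies inside a $5\times5$ square whose border is intact. So each wall is connected and has diameter $O(\Lambda)$. Leads and rails have length $O(\Lambda)$. The wall of gate number $g$ contains the node $(-2g,-s+1,1)$, which is at distance $\sqrt2$ from the extra lead. We take this node as the anchor, which gives (R2).

Every row has a served end. Each piece in (R3) therefore consists of a bounded number of rows, short segments, leads and shortest paths in walls. Its length is $O(\Lambda)$.
\end{proof}

\begin{fact}
Condition (R4) holds with $\mu=\Lambda/10$ and $K=\Lambda N/(10r)$.
\end{fact}

\begin{proof}
For a given key, consider a lane of the corridor whose rail belongs to the room of that key. The checkpoint is a node of row $(\Lambda-1)/2$ of this lane. Take a configuration that occupies it, and a simple communication path from it to $B$ through occupied nodes.

Different lanes are at distance at least $s-1>r$. So a node of the lane with $s\le x\le W-s$ communicates only with nodes of the same lane. The path therefore stays in the lane until it reaches $x<s$ or $x>W-s$. For even $i$, consider the disjoint \emph{strips} $(i-1)s<x<(i+1)s$. Before leaving the lane, the path crosses at least $(\Lambda-5)/4\ge\Lambda/5$ of them from one side to the other.

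For each crossed strip, take a run of consecutive nodes of the path that lies in the strip, is entered from one side, and is left by the other side. Since $r<s$, one end of the run has $x<is$ and the other has $x>is$. If the run contains no node of the rail, its ends lie on the two segments that join row $i$ to the neighboring rows. Their $y$-coordinates then differ by $N$, so the run has at least $N/r$ nodes.

Hence at least $\Lambda/10$ nodes of the rail are occupied, or the configuration has at least $\Lambda N/(10r)$ agents.
\end{proof}

Let $k=\lceil\Lambda N^{2\delta}\rceil$. By Lemma~\ref{lem:real}, for large $N$ we have $\opt(G,V)\le k$ if $\varphi$ is satisfiable, and $\opt(G,\{t\})\ge\Lambda N^{1-\delta}/(10r)$ otherwise. For claim~1, these two quantities are $\Theta(N^{1+2\delta})$ and $\Theta(N^{2-\delta})$. For claim~2, they are $\Theta(N^{2+2\delta})$ and $\Theta(N^{3-\delta})$. Taking $\delta=\eps/10$ proves both claims.
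\end{proof}

Theorems~\ref{th:grid-up} and~\ref{th:grid-low} together show that, unless $\mathrm P=\mathrm{NP}$, the exponents $2$ and $3/2$ are optimal for these two classes of grids. The condition on the range is sharp, since MinCoverage is solvable exactly in polynomial time when $r<\sqrt2$.

\section{Related Work}
\label{sec:related}

\begin{figure}[t]
\centering
\begin{tabular}{l|c|c}
Class & Agents used in polynomial time & NP-hard to distinguish\\\hline
Undirected & $n-1$ \cite{SR20} & $n^\eps$ from $n^{1-\eps}$\\
Neighbor-communicable & $O(\sqrt{n\cdot\opt})$ & $n^\eps$ from $n^{1/2-\eps}$\\
3D grids, fixed $r\ge\sqrt2$ & $O(\opt^2)$ & $k$ from $k^{2-\eps}$\\
Same, fixed height $\ge\lceil r\rceil+10$ & $O(\opt^{3/2})$ & $k$ from $k^{3/2-\eps}$\\
Sight-moveable & $\opt$ \cite{CQSS19} & --
\end{tabular}
\caption{Approximability of MinCoverage. Entries without a citation are proved here.}
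\label{fig:results}
\end{figure}

Figure~\ref{fig:results} places our bounds next to the earlier ones. Hollinger and Singh~\cite{HS12} proved bounded connected planning NP-hard, and Tateo et al.~\cite{Tateo18} proved the unbounded problem PSPACE-complete. Charrier et al.~\cite{CQSS19,CQSS20} classified the coverage problem and introduced sight-moveable graphs. Calviac et al.~\cite{CSS23} proved that connected path finding is PSPACE-hard on 3D grids with range-based communication. Fioravantes et al.~\cite{Fior26} gave parameterized algorithms for the case where the range is measured along movement edges. In these works the number of agents is prescribed, and the question is decided exactly.

The closest work on fleet size is by Scherer and Rinner~\cite{SR20}. Besides Theorem~\ref{th:sr}, they give a reduction from Set Cover to the problem of reaching a node with few robots. We know of no earlier sublinear approximation ratio, and of no earlier hardness result with a polynomial gap, for the four classes studied here.

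Reversible pebbling is due to Bennett~\cite{Bennett89}, and Lingas~\cite{Lingas78} proved that pebbling AND/OR graphs is PSPACE-complete. For graphs with only AND gates, hardness of approximation within additive terms was shown in~\cite{CLNV15,DL17}. Theorem~\ref{th:gap} relies on OR gates and says nothing about that case. The induction in Lemma~\ref{lem:no}, which looks for an interval where many inputs are read while many gates stay held, follows Paul, Tarjan and Celoni~\cite{PTC77}. We replace their superconcentrators with filters, which force a large space only when the formula is unsatisfiable.

Finding a sparse satisfying input of a monotone circuit is the Minimum Monotone Satisfying Assignment problem~\cite{DS04,CMV23}. Lemma~\ref{lem:test} belongs to this setting and draws on~\cite{Umans99,Marx13}, as noted above. It counts the inputs used overall, whereas a lower bound on fleet size has to count the positions occupied at the same time.

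\section{Conclusion}
\label{sec:concl}

Spare agents do make connected planning tractable, and we have determined the exponent of the required surplus for four classes of environments. For drones in a 3D grid with a fixed range $r\ge\sqrt2$, squaring the fleet is enough up to a constant factor, and no smaller power is enough unless $\mathrm P=\mathrm{NP}$.

Grids of height one remain open. Theorem~\ref{th:grid-up} gives $O(\opt^{3/2})$ agents there, but our lower bound needs leads that pass through walls, and a better exponent may be possible in the plane. We also do not know whether the gap problems are PSPACE-hard, as the exact problem is on general graphs. Finally, our plans let many agents share a node, and it would be useful to know whether the same exponents hold when collisions are forbidden.

\end{document}
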